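# Bounding the Conservativeness of Self-Mapping Certificates for Steady-State Security Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-mapping certificate of Nguyen, Dvijotham and Turitsyn bounds the nonlinear power flow terms line by line, which replaces a sensitivity matrix by its entrywise modulus. We determine what this can cost in a network of PQ and slack buses. Suppose that the line admittances, each multiplied by the base voltages at its two ends, lie in a sector of half-angle $\phi<\pi/2$, and put $\alpha=\sin^2(\phi/2)$. The entrywise modulus of the transfer current matrix of an $n$-bus network then has norm $O(n^\alpha\log^{3/2}n)$, whatever the topology and the admittance magnitudes. The exponent is optimal for every $\phi$. Thus the logarithmic localization theorem for resistor networks fails for AC networks, and for inductive lines with arbitrary R/X ratios the correct exponent is $(2-\sqrt2)/4$. For the certificate itself, at bounded scaled condition number, the true robustness margin exceeds the certified one by a factor $O(n^\alpha\Delta^{\alpha/2}\log(n\Delta))$, where $\Delta$ is the admittance ratio between the strongest and the weakest bus. Both of these exponents are optimal too.

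## I. Introduction

An operator facing uncertain loads and renewable generation needs to know how far the injections can move before the power flow solution violates a limit or disappears. Convex inner approximations of the steady-state security region answer this question with a guarantee. Their value depends on how much of the true region they give up.

The construction of Nguyen, Dvijotham and Turitsyn [1] searches for a polytope that a Newton-type map sends into itself. The nonlinear residual of each line is bounded separately, and the bounds are propagated through the positive and negative parts of a matrix $C$. The tightness reported in [1] is 1 on several test cases and 0.335 on the largest. Its authors suspect low-impedance lines as one cause, and they note that their linear programming (LP) relaxation is not guaranteed to be feasible. We ask how much can be lost by discarding the signs of $C$, and which property of the network decides it.

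Security regions go back to [2], [3]. Later fixed-point conditions use norms of the bus impedance matrix [4]–[6] or of the cutset projection [7], and the convex restrictions of [8], [9] retain the sign splitting of [1]. The certificate for quadratic systems in [10] has conservativeness estimates, expressed through norms of the particular system. We know of no a priori estimate for the certificate of [1]. The closest results concern the localization of electrical flows. For positive conductances, Schild, Rao and Srivastava [11] proved that the entrywise modulus of the transfer current matrix has norm $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [12] improved this to $2\log n$, which has the optimal order. Graphs with complex weights in a sector have been studied [13], but the only localization bound we know for them is the trivial $O(\sqrt n)$.

In this work, we find the exact localization exponent for complex admittances and apply it to the certificate. We show that, at fixed scaled conditioning, size and low-impedance lines can cause a polynomial loss only when the phases differ from line to line.

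Several ingredients come from elsewhere. Lemma 1 is a discrete form of the $L^p$-dissipativity, or $p$-ellipticity, inequality [14]–[16]. The use of a heat flow with bus masses built from a test vector is, to our knowledge, due to [12]. Our lower bounds are motivated by the $L^p$ spectrum of hyperbolic space [17] and by polyphase filters [18].

## II. Notation and the admittance based formulation

The network is a connected simple graph with $n\ge3$ buses, divided into PQ buses $\mathcal L$ and a nonempty set $\mathcal S$ of slack buses. Each line $e=(k,l)$ has admittance $y_e\neq0$ and at least one end in $\mathcal L$. Vectors on $\mathcal L$ are extended by zero to $\mathcal S$, and $\mathbf 1_k$ is the $k$th unit vector (zero for $k\in\mathcal S$). We put $b_e=\mathbf 1_k-\mathbf 1_l$ and $\hat b_e=\mathbf 1_k+\mathbf 1_l$. Products of vectors are entrywise. For a matrix $X$, $|X|$ is its entrywise modulus and $\|X\|$ its spectral norm.

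As in [1], the inputs are the nodal admittances
$$u_k=\overline{s_k}/|v_k|^2=\sum_l y_{kl}(1-v_l/v_k).$$
Shunts only shift $u$ by a constant. Fix a base point with nonzero voltages $v^\star$, and write $v=v^\star e^x$ and $\tilde u=u-u^\star$. Multiplying the $k$th equation by $(v_k^\star)^2$ gives
$$(v_k^\star)^2\tilde u_k=\sum_l w_{kl}(1-e^{x_l-x_k}),\qquad w_{kl}=y_{kl}v_k^\star v_l^\star. \tag{1}$$
At every base point the Jacobian is therefore a complex Laplacian, $L=\sum_ew_eb_eb_e^T$. With $Z=L^{-1}$ and $z_e=b_e^Tx$, equation (1) becomes
$$x=Z\Big[(v^\star)^2\tilde u+\sum_fw_f\big(\hat b_f(\cosh z_f-1)-b_f(\sinh z_f-z_f)\big)\Big]. \tag{2}$$
Rescaling equations does not change a Newton map, so (2) is the fixed-point form of [1].

We assume that all $w_e$ lie in a sector of half-angle $\phi<\pi/2$. After multiplying (1) by a unit complex number, we may take $|\arg w_e|\le\phi$. Then $L$ has positive definite real part and is invertible. We write
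$$c=\cos\phi,\qquad \alpha=\sin^2(\phi/2)=(1-c)/2 .$$

The strength of a PQ bus is $d_k=\sum_{e\ni k}|w_e|$. The ratio $\Delta=d_{\max}/d_{\min}$ measures the presence of low-impedance lines. The scaled condition number $\chi\geq1$ is the least constant such that
$$\sum_kd_kg_k^2\le\chi\sum_e|w_e|(b_e^Tg)^2\qquad\text{for all }g\in\mathbb R^{\mathcal L}. \tag{3}$$

## III. The localization of alternating currents

By (2), the residuals of line $f$ enter $z_e$ through two complex coefficients. Up to a diagonal similarity, their moduli are those of
$$\Pi_{ef}=\sqrt{|w_ew_f|}\;b_e^TZb_f,\qquad \Omega_{ef}=\sqrt{|w_ew_f|}\;b_e^TZ\hat b_f .$$
Here $\Pi$ is the symmetrized transfer current matrix, and $\Omega$ carries the line losses. An energy estimate gives $\|\Pi\|\le1/c$, so any growth of $\||\Pi|\|$ comes from discarding signs and phases.

**Theorem 1 (Upper bound).** *There is a constant $K_\phi$, depending only on $\phi$, such that every network satisfies*
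$$\||\Pi|\|\le K_\phi\,n^\alpha\log^{3/2}n,\qquad \||\Omega|\|\le K_\phi\sqrt\chi\;n^\alpha\log^{3/2}n .$$

**Theorem 2 (Lower bound).** *Let $0<\phi<\pi/2$ and $\varepsilon>0$. There are a constant $K$ and arbitrarily large networks, with one slack bus and $v^\star=1$, such that:*

1. *every line has $\arg y_e\in\{0,\pm\phi\}$ and $1/K\le|y_e|\le K$;*
2. *every PQ bus has at most $K$ lines, one of which (its tie) goes to the slack bus;*
3. $\||Z|\|\ge n^{\alpha-\varepsilon}$.

In these networks $\chi$ and $\Delta$ are bounded. Restricting $\Pi$ and $\Omega$ to the ties shows that both $\||\Pi|\|$ and $\||\Omega|\|$ are at least $n^{\alpha-\varepsilon}/K$. The exponent in Theorem 1 is therefore optimal. The proofs are in Appendices A and C.

**Remark 1.** For $\phi\le\pi/4$, multiplying all admittances in Theorem 2 by $e^{-j\phi}$ gives lines with $R,X\ge0$. The exact exponent for resistor–inductor networks is thus $\sin^2(\pi/8)=(2-\sqrt2)/4$.

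## IV. Steady-state security

### A. Robustness certificate

Fix $0<\gamma\le1/2$. An input is *secure* if (1) has a solution with $|\operatorname{Re}x_k|\le\gamma$ at every bus and $|\operatorname{Im}z_e|\le\gamma$ on every line. These voltage and angle limits imply $|\operatorname{Re}z_e|\le2\gamma$. For a nonzero vector $\sigma\ge0$, consider the boxes
$$|\operatorname{Re}\tilde u_k|,\ |\operatorname{Im}\tilde u_k|\le\lambda\sigma_k/|v_k^\star|^2 .$$
Let $\lambda_{\rm true}$ be the supremum of the $\lambda$ for which the whole box is secure.

The polytope of [1] bounds the real quantities $\operatorname{Re}x_k$, $\operatorname{Re}z_e$ and $\operatorname{Im}z_e$ from both sides. Its face distances $\ell_x^\pm\ge0$ may not exceed the limits above. It certifies a box with face distances $\ell_u^\pm$ if
$$\ell_x^\pm\ge B^+\ell_u^\pm+B^-\ell_u^\mp+C^+\delta_2f^\pm(\ell_x)+C^-\delta_2f^\mp(\ell_x). \tag{4}$$
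Here $B^\pm,C^\pm$ are the positive and negative parts of the real coefficient matrices read off from (2). The functions $\delta_2f^\pm$ are the bounds of [1, App. B] on the real and imaginary parts of the residuals. Let $\lambda_{\rm cert}$ be the supremum of the $\lambda$ certified by some polytope. This is the global optimum of the robustness problem of [1].

**Theorem 3 (Tightness).**

*(a) For every network and every $\sigma$,*
$$\frac{\lambda_{\rm cert}}{\lambda_{\rm true}}\ge\frac{\cos\phi}{600\,\chi\,n^\alpha\,\Delta^{\alpha/2}\log(n\Delta)} .$$

*Now fix $\phi>0$, $\gamma$ and $\varepsilon>0$.*

*(b) There are instances with bounded $\chi$ and $\Delta$, arbitrarily large $n$, and $\lambda_{\rm cert}/\lambda_{\rm true}\le n^{-\alpha+\varepsilon}$.*

*(c) There are instances with bounded $\chi$, arbitrarily large $\Delta$, $n=O(\log\Delta)$, and $\lambda_{\rm cert}/\lambda_{\rm true}\le\Delta^{-\alpha/2+\varepsilon}$.*

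The proof is in Appendix B. The polytope in (a) is explicit, with width at bus $k$ roughly proportional to $d_k^{-\alpha/2}$. It can initialize the local search of [1] without any optimization.

### B. LP relaxation

The LP relaxation of [1] caps the face distances of the lines and linearizes the residual bounds below the cap. We take a common cap $U\le1$. A cap that is too large can leave no nontrivial solution.

**Corollary 1 (Admissible cap).** *If $U\le(6K_\phi\sqrt\chi\,n^\alpha\log^{3/2}n)^{-1}$, the LP relaxation certifies some $\lambda>0$, whatever the value of $\Delta$. On the networks of Theorem 2 with $\sigma=1$, it certifies no $\lambda>0$ once $U>10Kn^{-\alpha+\varepsilon}$.*

## V. Worst-case networks

Table I lists the exponent at a flat base point. At a loaded base point whose bus angles span an interval of length $\Theta$, the half-angle grows by at most $\Theta$.

| Lines | $\phi$ | $\alpha$ | $n^\alpha$ at $n=10^4$ |
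|---|---|---|---|
| Common R/X ratio | 0° | 0 | 1 |
| $X/R\ge3$ | 9.2° | 0.0065 | 1.06 |
| $X/R\ge1$ | 22.5° | 0.038 | 1.42 |
| Any $R,X\ge0$ | 45° | 0.146 | 3.85 |

*Table I. The localization exponent. The trivial bound has $\sqrt n=100$ in the last column.*

The network for Theorem 3(c) is a polyphase ladder. Take a large integer $p$, and set $\omega=2\pi/p$, $h=\omega/\sin\phi$ and $\eta=\omega^3$. The PQ buses are a hub $o$ and the pairs $(s,i)$ with $0\le s\le m$ and $i\in\mathbb Z_p$. The admittances are:

- $e^{\pm j\phi}e^{-(2s+1)h}$ between $(s,i)$ and $(s+1,i\pm1)$;
- $2ce^h$ between the hub and each $(0,i)$;
- $\eta e^{-2sh}$ on the tie of $(s,i)$, increased by $2ce^{-(2m+1)h}$ when $s=m$;
- $1$ on the tie of the hub.

A voltage pattern rotating with $i$ is amplified along the ladder. A disturbance at the hub never excites this pattern, but the certificate must allow for it because it ignores the phases of the residuals.

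Theorem 2 needs amplification without a large admittance ratio. We obtain it by discretizing a product of two hyperbolic manifolds, with phase $+\phi$ on one factor and $-\phi$ on the other. Many copies of this stage are then wired in layers, so that the size of one stage does not affect the exponent.

## VI. Conclusion

The exponent $\sin^2(\phi/2)$ governs the localization of alternating currents, the admissible cap in the LP relaxation, and the worst-case tightness of the self-mapping certificate. It is quadratic in $\phi$ near zero, so a moderate spread of phases costs little.

The extremal networks are asymptotic constructions and do not resemble real grids. The two exponents in Theorem 3 are shown to be optimal separately, and we have not optimized the constants, the logarithms or the power of $\chi$. PV buses and thermal limits are not covered, so the theorems do not account for the particular values reported in [1].

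## Appendix A. Proof of the upper bound

### A. Dissipation estimates

Let $\alpha<a\le1/2$, and put $\kappa=a-\alpha$ and $q=1/(1-a)\in(1,2]$. Define $\Psi(\zeta)=|\zeta|^{q-2}\zeta$. For $e=(k,l)$ let
$$|g|_e=\max(|g_k|,|g_l|),\qquad \mathcal D_e(g)=\frac{|w_e||b_e^Tg|^2}{|g|_e^{2-q}},\qquad \mathcal D=\sum_e\mathcal D_e,$$
with $0/0=0$.

**Lemma 1.** *If $|\arg w|\le\phi$, then for all $\zeta,\zeta'\in\mathbb C$,*
$$\operatorname{Re}\Big[w(\zeta-\zeta')\overline{(\Psi(\zeta)-\Psi(\zeta'))}\Big]\ge\frac{\kappa|w||\zeta-\zeta'|^2}{\max(|\zeta|,|\zeta'|)^{2-q}} .$$

*Proof.* Put $\delta=\zeta-\zeta'$ and $\zeta_t=\zeta'+t\delta$. Then
$$\frac{d}{dt}\Psi(\zeta_t)=|\zeta_t|^{q-2}\Big(\frac q2\,\delta-\frac{2-q}2\,\frac{\zeta_t}{\bar\zeta_t}\,\bar\delta\Big),$$
which is integrable because $q>1$. The left side of the claim is therefore at least
$$\Big(\frac{qc}2-\frac{2-q}2\Big)|w||\delta|^2\int_0^1|\zeta_t|^{q-2}dt .$$
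The first factor equals $q\kappa$, and $|\zeta_t|\le\max(|\zeta|,|\zeta'|)$. ∎

We obtain
$$\operatorname{Re}\Psi(g)^*Lg\ge\kappa\mathcal D(g),\qquad \sum_kd_k|g_k|^q\le\chi\mathcal D(g). \tag{5}$$
The first inequality is Lemma 1 summed over lines. For the second, apply (3) to $|g|^{q/2}$ and use $s^{q/2}-t^{q/2}\le s^{q/2-1}(s-t)$ for $s\ge t\ge0$.

**Lemma 2.** *For all PQ buses $k$ and lines $e$,*
$$\Big(\sum_ld_l|Z_{kl}|^q\Big)^{1/q}\le\frac\chi\kappa\,d_k^{-a}, \tag{6}$$
$$|b_e^TZ\mathbf 1_k|\le\frac3\kappa\,|w_e|^{a-1}|Z_{kk}|^a. \tag{7}$$

*Proof.* Let $g=Z\mathbf 1_k$, and let $N$ be the left side of (6). By (5),
$$N^q\le(\chi/\kappa)|g_k|^{q-1}\le(\chi/\kappa)\big(Nd_k^{-1/q}\big)^{q-1}.$$
Since $(q-1)/q=a$, this is (6).

For (7), let $i$ be an end of $e$. Pair $Lg=\mathbf 1_k$ with $\psi_l=\Psi(g_l-g_i)-\Psi(-g_i)$, which vanishes on $\mathcal S$. By Lemma 1, every line contributes a nonnegative real part, and $e$ contributes at least $\kappa|w_e||b_e^Tg|^q$. The total is at most $|\psi_k|$. The standard estimate $|\Psi(\zeta)-\Psi(\zeta')|\le3|\zeta-\zeta'|^{q-1}$ gives $|\psi_k|\le3|Z_{kk}|^{q-1}$. Taking $q$th roots proves (7). ∎

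### B. Proof of Theorem 1

Take $\kappa=c/(4\log n)$. Then $(2n)^a\le2n^\alpha$ and $1/2-a\ge c/4$.

Fix a nonnegative unit vector $\xi$ indexed by lines. Give the PQ buses the masses
$$\mu_k=\frac1{2n}+\frac14\sum_{f\ni k}\xi_f^2,$$
whose sum is at most 1. Let $\|\cdot\|_q$ be the $L^q(\mu)$ norm, and put
$$D_\mu=\operatorname{diag}\mu,\qquad H=D_\mu^{-1}L,\qquad G_t=e^{-tH}D_\mu^{-1}.$$
Then $G_t^T=G_t$ and $Z=\int_0^\infty G_t\,dt$. By (5), every trajectory $g_t=e^{-tH}g_0$ satisfies
$$\frac d{dt}\|g_t\|_q^q\le-q\kappa\,\mathcal D(g_t). \tag{8}$$

*Reduction to one integral per line.* Put $S(g)^2=\mathcal D(g)\|g\|_q^{2-q}$. Hölder's inequality gives $\sum_f\xi_f^2|g|_f^{2-q}\le4\|g\|_q^{2-q}$. Hence, by Cauchy–Schwarz and (5),
$$\sum_f\xi_f\sqrt{|w_f|}\,|b_f^Tg|\le2S(g),\qquad \sum_f\xi_f\sqrt{|w_f|}\,|\hat b_f^Tg|\le4\sqrt\chi\,S(g).$$
Define
$$g_t^e=\sqrt{|w_e|}\,G_tb_e,\quad S_e(t)=S(g_t^e),\quad N_e(t)=\|g_t^e\|_q,\quad I_e=\int_0^\infty S_e\,dt.$$
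Then $(|\Pi|\xi)_e\le2I_e$ and $(|\Omega|\xi)_e\le4\sqrt\chi I_e$. It suffices to prove $\sum_eI_e^2=O_\phi(n^{2\alpha}\log^3n)$. From (8),
$$\int_t^\infty S_e(s)^2ds\le N_e(t)^2/(2\kappa). \tag{9}$$

*A bound summed over lines.* Put $Q=(2n)^{q-1}$. Since $\|G_0\mathbf 1_l\|_q^q=\mu_l^{1-q}\le Q$, inequality (8) gives
$$\|G_t\mathbf 1_l\|_q^q\le Q,\qquad \int_0^\infty\mathcal D(G_t\mathbf 1_l)\,dt\le Q/\kappa .$$
By the symmetry of $G_t$, the $l$th entry of $g_t^e$ is $\sqrt{|w_e|}\,b_e^TG_t\mathbf 1_l$, and $\sum_l\mu_l|G_t\mathbf 1_l|_e^q\le2Q$. Hölder's inequality with exponents $2/q$ and $2/(2-q)$ now yields
$$N_e(t)^2\le(2Q)^{2/q-1}\sum_l\mu_l\mathcal D_e(G_t\mathbf 1_l).$$
Thus $\sum_e\int_0^\infty N_e^2\,dt\le2(2n)^{2a}/\kappa$. Integrating (9) in $t$, we get
$$\sum_e\int_0^\infty tS_e(t)^2dt\le(2n)^{2a}/\kappa^2. \tag{10}$$
We split $I_e$ into three parts according to the size of $|w_e|t$.

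*Times with $n^{-2}\le|w_e|t\le n^{4/c}$.* On this range $\int dt/t=(2+4/c)\log n$. By Cauchy–Schwarz and (10), the squares of these parts sum to $O_\phi(n^{2\alpha}\log^3n)$.

*Times with $|w_e|t<n^{-2}$.* We have $N_e(0)\le2\sqrt{|w_e|}(2n)^a$. By Cauchy–Schwarz and (9), this part of $I_e$ is at most $\sqrt{2/\kappa}\,(2n)^a/n$.

*Times with $|w_e|t>n^{4/c}$.* Connect each PQ bus $l$ to a new slack bus by the admittance $\mu_l/t$. The new network has impedance matrix $Z'=(L+D_\mu/t)^{-1}$. Pairing its equation with $Z'\mathbf 1_l$ gives $|Z'_{ll}|\le t/\mu_l\le2nt$. By (7), every entry of $Z'b_e$ has modulus at most $(3/\kappa)|w_e|^{a-1}(2nt)^a$.

The matrix $e^{-\zeta H}$ is a contraction on $L^2(\mu)$ for $|\arg\zeta|\le\pi/2-\phi$. Cauchy's estimate on the disc of radius $ct$ about $t$ bounds the norm of $He^{-tH}$ by $1/(ct)$. Since
$$g_t^e=\sqrt{|w_e|}\,(H+1/t)\,e^{-tH}Z'b_e$$
and $\|\cdot\|_q\le\|\cdot\|_2\le\|\cdot\|_\infty$, we obtain
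$$\sqrt t\,N_e(t)\le\frac6{c\kappa}(2n)^a(|w_e|t)^{-c/4}.$$
By (9), $\int_t^{2t}S_e\le\sqrt t\,N_e(t)/\sqrt{2\kappa}$. Summing over dyadic intervals bounds this part of $I_e$ by $O_\phi(\kappa^{-3/2}n^\alpha/n)$.

There are fewer than $n^2$ lines, so the last two parts also contribute $O_\phi(n^{2\alpha}\log^3n)$. ∎

## Appendix B. Validation of the tightness bounds

### A. The true margin

Put $\beta=\max_k(|Z|\sigma)_k$. The lower bound below is the usual contraction argument of [4], [5].

**Lemma 3.** $\gamma/6\le\lambda_{\rm true}\,\beta\le3\gamma$.

*Proof.* With $\zeta=e^x-1$ and $u'=(v^\star)^2\tilde u$, equation (1) is the linear system $\zeta=Z(u'(1+\zeta))$. If $\lambda\beta\le\gamma/6$, the right side is a contraction in the maximum norm, with constant $\theta\le\sqrt2\lambda\beta\le\gamma/4$. Its fixed point has $|\zeta_k|\le\theta/(1-\theta)$. Hence $|x_k|\le\theta/(1-2\theta)\le\gamma/3$, and the input is secure.

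Conversely, suppose that the box is secure. Choose $k$ and $u^0$ with $|u^0|=\lambda\sigma$ and $(Zu^0)_k=\lambda\beta$. The inputs $u'=tu^0$ lie in the box for all complex $|t|\le1$. Except at finitely many $t$, the solution is unique and rational in $t$, and $|1+\zeta_k(t)|\le e^\gamma$. This function therefore has no poles in the disc. At $t=0$ it has value 1 and derivative $\lambda\beta$. The Schwarz–Pick lemma gives $\lambda\beta\le2\sinh\gamma\le3\gamma$. ∎

### B. Nonlinear bounding

Let $r_e\le1$ be the largest of the four face distances of line $e$. We use two properties of the residual bounds of [1].

**(R1)** They are nonnegative and valid on the whole rectangle allowed for $z_e$. Evaluating $\operatorname{Re}\cosh z_e-1$ on the two axes shows that its two bounds sum to at least $0.4r_e^2$.

**(R2)** If all four distances equal $r$, each bound is at most $r^2$. Indeed, the bounds are then $\cosh r-1$, $(1-\cos r)\cosh r$, $\sin r\sinh r$, $(2-\cos r)\sinh r-r$ and $r+(\cosh r-2)\sin r$.

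Add the four inequalities (4) that belong to line $e$, and keep only the residuals $\operatorname{Re}\cosh z_f-1$. By (R1), every certificate satisfies
$$r_e\ge\lambda\sum_l|b_e^TZ\mathbf 1_l|\sigma_l+\frac1{10}\sum_f|w_f||b_e^TZ\hat b_f|\,r_f^2 .$$
Suppose that each PQ bus $k$ has a tie, with weight $w_k$ and largest face distance $r_k$. Keeping only the ties gives
$$r_k\ge\lambda(|Z|\sigma)_k+\frac1{10}\sum_l|Z_{kl}||w_l|\,r_l^2. \tag{11}$$

### C. Proof of Theorem 3

*(a)* Take $\kappa=c/(4\log(n\Delta))$ and $a=\alpha+\kappa$. Put
$$\Lambda=\chi n^a/\kappa,\qquad \tau=\gamma/(12\Lambda),\qquad h_k=(d_{\min}/d_k)^a,\qquad t_k=\tau\sqrt{h_k},$$
with $h=t=0$ on $\mathcal S$. Give bus $k$ the face distance $t_k$ and line $(k,l)$ the face distances $t_k+t_l$. These respect the limits.

If the real and imaginary parts of a quantity are bounded by $s$, then those of its product with a coefficient $\zeta$ are bounded in (4) by at most $\sqrt2|\zeta|s$. So by (R2), the right side of (4) at bus $k$ is at most
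$$E_k=\sqrt2\lambda\beta+4\sqrt2\sum_{l,l'}|Z_{kl}||w_{ll'}|(t_l^2+t_{l'}^2).$$
On line $(k,l)$ it is at most $E_k+E_l$, with $E=0$ on $\mathcal S$. It suffices to show $E_k\le t_k$.

Apply Hölder's inequality with weights $|w_{ll'}|$ and exponents $q$ and $1/a$, followed by (6):
$$\sum_{l,l'}|Z_{kl}||w_{ll'}|h_{l'}\le\frac\chi\kappa d_k^{-a}(nd_{\min})^a=\Lambda h_k .$$
The same bound holds with $h_l$ in place of $h_{l'}$. Hence
$$E_k\le\sqrt2\lambda\beta+8\sqrt2\Lambda\tau^2h_k\le\sqrt2\lambda\beta+t_k/2 .$$
Since $t_k\ge\tau\Delta^{-a/2}$, the value $\lambda=\tau\Delta^{-a/2}/(3\beta)$ is certified. Lemma 3 gives $\lambda_{\rm cert}/\lambda_{\rm true}\ge1/(108\Lambda\Delta^{a/2})$. The claim follows from $(n\Delta)^\kappa\le e^{1/4}$.

*(b)* Take the networks of Theorem 2 with $\sigma=1$, and a certificate with $\lambda>0$. By (11), $r>0$ and
$$(|Z|r)_k^2\le(|Z|1)_k\,(|Z|r^2)_k\le10Kr_k^2/\lambda .$$
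The Perron–Frobenius bound for the symmetric matrix $|Z|$ gives $\||Z|\|^2\le10K/\lambda$. Thus $\lambda_{\rm cert}\le10Kn^{-2\alpha+2\varepsilon}$. On the other hand, (6) and Hölder's inequality give $\beta=O(n^\alpha\log n)$. By Lemma 3, the ratio is at most $n^{-\alpha+3\varepsilon}$ for large $n$. Rename $\varepsilon$.

*(c)* Take the ladder of Section V and put $d=\eta+4c\cosh h$. For $g_{s,i}=e^{sh+j\omega i}Y_s$ and $g_o=0$, we have $(Lg)_o=0$ and
$$(Lg)_{s,i}=e^{-sh+j\omega i}\big[dY_s-2\cos(\phi+\omega)Y_{s+1}-2\cos(\phi-\omega)Y_{s-1}\big],$$
where $Y_{-1}=Y_{m+1}=0$. Inject the currents $e^{j\omega i}$ at the buses $(0,i)$. Cramer's rule gives
$$Y_m=\frac{(2\cos(\phi-\omega))^m}{\sum_{i=0}^{m+1}\nu_+^i\nu_-^{m+1-i}},$$
where $\nu_\pm$ are the roots of $\nu^2-d\nu+4(c^2-\sin^2\omega)$. As $p\to\infty$,
$$\nu_\pm=2c\pm2h+o(h),\qquad 2\cos(\phi-\omega)=2c+2h\sin^2\phi+o(h).$$
The gain per level is therefore $2e^h\cos(\phi-\omega)/\nu_+=e^{2\alpha h+o(h)}$.

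Fix $p$ large and let $m\to\infty$. Then $\Delta\asymp e^{2mh}$ and $n=O(\log\Delta)$. Also $\chi$ is bounded, because each tie makes up at least a fixed fraction of the strength of its bus. For large $m$,
$$\sum_i|Z_{(m,0),(0,i)}|\ge|g_{m,0}|\ge\Delta^{\alpha-\varepsilon}.$$

Now take $\sigma=\mathbf 1_o$. The vector $Z\mathbf 1_o$ is invariant under rotation of $i$, so it solves the resistor network in which $e^{\pm j\phi}$ is replaced by $c$. It is thus positive and largest at the hub. The equation at $(0,i)$ gives $Z_{(0,i),o}\ge2c\beta/d$. Applying (11) first at the buses $(0,i)$ and then at $(m,0)$, we obtain
$$1\ge r_{(m,0)}\ge\frac\eta{10}\,\Delta^{\alpha-\varepsilon}(2c\lambda\beta/d)^2 .$$
Lemma 3 completes the proof. ∎

### D. Proof of Corollary 1

The linearized bounds of [1, App. B], with the McCormick envelopes applied to their nonnegative factors, satisfy (R1) with $0.4Ur_e$ and (R2) with $2Ur$.

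Put $P=2\sqrt2\,U(|\Pi|+|\Omega|)$. Under the stated cap, Theorem 1 gives $\|P\|<1$, so $\xi=(I-P)^{-1}1$ is positive. The distances $r_e=\epsilon\xi_e/\sqrt{|w_e|}$ satisfy the line inequalities strictly at $\lambda=0$, and hence for small $\lambda>0$. The bus distances enter no residual bound and can be set equal to their right sides. For small $\epsilon$ and $\lambda$, all limits and caps hold.

For the second claim, the LP version of (11) gives $r>0$ and $r\ge\frac U{10K}|Z|r$. Hence $U\le10K/\||Z|\|$. ∎

## Appendix C. Proof of the lower bound

### A. One stage

**Lemma 4.** *Given $\varepsilon>0$, there is $\eta>0$ such that, for arbitrarily large integers $N$, there is a network with the following properties. Its PQ buses have masses $\mu_k>0$ and ties of admittance $\eta\mu_k$. All other lines have argument $\pm\phi$. There are disjoint sets of PQ buses of equal mass, called ports, such that every row of the matrix*
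$$T_{PP'}=\psi_P^TZ\psi_{P'},\qquad \psi_P=D_\mu\mathbf 1_P/\sqrt{\mu(P)},$$
*has at least $N$ entries of modulus at least $\tau=N^{\alpha-1-\varepsilon}$.*

*Proof.* We compute a kernel on $\mathbb H^3\times\mathbb H^3$, pass to a compact quotient, and discretize.

*The kernel.* The heat kernel of $\mathbb H^3$ at distance $r$ is [19]
$$p_\zeta(r)=(4\pi\zeta)^{-3/2}\frac r{\sinh r}\,e^{-\zeta-r^2/(4\zeta)},$$
and the formula extends analytically to $\operatorname{Re}\zeta>0$. For a nonnegative self-adjoint operator $\mathsf L$, define
$$\mathcal R(\mathsf L)=\int_0^\infty e^{-\eta t}\,e^{-te^{j\phi}\mathsf L}\otimes e^{-te^{-j\phi}\mathsf L}\,dt .$$
Let $0<\eta\le c$, $b=2c+\eta$ and $\rho=e^{-j\phi}r_1^2+e^{j\phi}r_2^2$. For the Laplace–Beltrami operator of $\mathbb H^3$, the kernel of $\mathcal R$ is
$$\mathcal G(r_1,r_2)=\frac{r_1r_2}{(4\pi)^3\sinh r_1\sinh r_2}\int_0^\infty t^{-3}e^{-bt-\rho/(4t)}dt .$$
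The integral equals $(8b/\rho)\mathrm K_2(\sqrt{b\rho})$, where the Bessel function satisfies $\mathrm K_2(\zeta)\sim\sqrt{\pi/(2\zeta)}\,e^{-\zeta}$.

Suppose that $r_1$ and $r_2$ are within $0.3$ of a large number $R$. Then $|\rho-2cR^2|\le1.2R+1$, and so $|\sqrt{b\rho}-R\sqrt{2cb}|\le1$. The argument of $\mathcal G$ therefore has modulus at most $1+o(1)<\pi/2$, and uniformly
$$\operatorname{Re}\mathcal G(r_1,r_2)\ge\exp\big(-(2+\sqrt{2cb})R-o(R)\big). \tag{12}$$

*The quotient.* Let $\Gamma$ be the fundamental group of a closed hyperbolic 3-manifold. Fix a ball $O\subset\mathbb H^3$ with center $o$ and radius $\epsilon\le0.1$ whose $\Gamma$-translates are disjoint. By cocompactness, the number of orbit points within distance $R$ of $o$ is of order $e^{2R}$. Hence, along a sequence $R\to\infty$, the set
$$\Sigma=\{g\in\Gamma:R\le\operatorname{dist}(o,go)\le R+\epsilon\}$$
has $e^{2R+o(R)}$ elements. Put $N=|\Sigma|^2$.

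As $\eta\to0$, $(2+\sqrt{2cb})/4\to1-\alpha$. Fix $\eta$ small in terms of $\varepsilon$, and take $R$ large. By (12), the matrix element of $\mathcal R$ between the normalized indicators of $O\times O$ and $gO\times g'O$ has modulus greater than $2\tau$ for all $g,g'\in\Sigma$.

By Malcev's theorem, finitely generated linear groups are residually finite. So $\Gamma$ has nested normal subgroups $\Gamma_i$ of finite index with trivial intersection. The heat kernel of $X_i=\Gamma_i\backslash\mathbb H^3$ is the sum of $p_\zeta$ over $\Gamma_i$-translates. The sum over all of $\Gamma$ converges absolutely and locally uniformly, so these kernels tend to $p_\zeta$. The semigroups are contractions, and dominated convergence in $t$ shows that the matrix elements above converge as well.

Call the images of the sets $gO\times g'O$ in $X_i\times X_i$, for $g,g'\in\Gamma$, ports. For large $i$, the port $O\times O$ has matrix elements of modulus greater than $2\tau$ with $N$ distinct ports. The deck group acts transitively on ports, so the same holds for every port.

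*Discretization.* Fix such an $X_i$, with Laplace–Beltrami operator $\mathsf L$. Partition it into finitely many cells so that each image of a ball $gO$ is a union of cells. Let $\mathsf E$ be averaging over cells, and put
$$\mathsf L'=\mathsf E(I-e^{-s\mathsf L})\mathsf E/s .$$
Let the mesh tend to zero, and then let $s\to0$. Then $e^{-\zeta\mathsf L'}\to e^{-\zeta\mathsf L}$ strongly for $\operatorname{Re}\zeta>0$, and hence $\mathcal R(\mathsf L')\to\mathcal R(\mathsf L)$ strongly. Fix a partition and $s$ for which the matrix elements above still exceed $\tau$ in modulus.

On step functions, $\mathsf L'$ is a graph Laplacian divided by the cell volumes. The weight between cells $A$ and $A'$ is $\langle\mathbf 1_A,e^{-s\mathsf L}\mathbf 1_{A'}\rangle/s>0$. Take pairs of cells as PQ buses, with the product of their volumes as mass, and set
$$L=D_\mu\big(\eta I+e^{j\phi}\mathsf L'\otimes I+e^{-j\phi}I\otimes\mathsf L'\big).$$
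This is a network of the required form, and $ZD_\mu=\mathcal R(\mathsf L')$ on step functions. The entries of $T$ are therefore the matrix elements just estimated. ∎

### B. Proof of Theorem 2

Assume $3\varepsilon<\alpha$, and take $\eta$ from Lemma 4. Slit the disc $|\delta|<\eta/8$ along $[\delta_1,\eta/8]$. The harmonic measure of the circle, seen from 0, tends to zero with $\delta_1$ [20]. Fix $\delta_1$ so that it is at most $\varepsilon$. Then fix a stage with $N^{-\varepsilon}\le\delta_1/4$. Only the integer $m$ below will vary.

*The cascade.* Take layers $0,\dots,m$, each containing copies of the stage indexed by $s\in\mathbb Z_N^m$. All copies share the slack bus. Let $W$ be the number of ports in a layer.

For $i=1,\dots,m$, assign to each port $P$ of the stage a color $\pi_i(P)\in\mathbb Z_N$ and a switch $\omega_i(P)\in\{0,1\}$. If $\omega_i(P)=1$, join port $P$ of each copy $s$ in layer $i-1$ to port $P$ of copy $s'$ in layer $i$. Here $s'$ is $s$ with $\pi_i(P)$ added to its $i$th coordinate. To join two ports, connect each bus $k$ of one to each bus $l$ of the other by the admittance $\delta\mu_k\mu_l/\mu(P)$.

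For $\delta\in[\delta_1,\eta/8]$, properties 1 and 2 of the theorem hold with $K$ independent of $m$. Also $W=O(N^m)$ and $n=O(mN^m)$.

The Laplacian has the form $L_0+\delta L_1$. After multiplication by $D_\mu^{-1/2}$ on both sides, $L_0$ has real part at least $\eta I$ and $L_1$ has norm at most 4. So $Z(\delta)$ is analytic for complex $|\delta|\le\eta/8$, and $\|D_\mu^{1/2}Z(\delta)D_\mu^{1/2}\|\le2/\eta$.

Let $F(\delta)$ be the $W\times W$ matrix with entries $\psi_P^TZ(\delta)\psi_{P'}$, where $P$ is in layer 0 and $P'$ in layer $m$. Let $\|F\|_\diamond$ be the sum of the moduli of its entries, divided by $W$. The vectors $D_\mu^{-1/2}\psi_P$ are nonnegative and orthonormal, so
$$\|F(\delta)\|_\diamond\le2\sqrt W/\eta,\qquad \|F(\delta)\|_\diamond\le\mu_{\max}\||Z(\delta)|\|. \tag{13}$$

*The leading coefficient.* In the Neumann series of $Z(\delta)$, each factor $L_1$ advances by at most one layer. Hence $F(\delta)=\delta^mF_m+O(\delta^{m+1})$. The entry of $F_m$ between port $P_0$ of copy $s$ and port $P_{m+1}$ of copy $s'$ is
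$$\sum T_{P_0P_1}\prod_{i=1}^m\omega_i(P_i)\,T_{P_iP_{i+1}}, \tag{14}$$
summed over $P_1,\dots,P_m$ with $\pi_i(P_i)=s_i'-s_i$.

Call a walk on the ports of the stage *good* if $|T|\ge\tau$ at each step. Choose all colors independently and uniformly. Any $N$ distinct ports receive at least $N/2$ distinct colors in expectation. For each color word realized by a good walk of length $i$, fix one such walk and extend it, using the independence of $\pi_{i+1}$. By induction, the good walks of length $m$ from any $P_0$ realize at least $(N/2)^m$ words in expectation.

Fix colors that achieve this on average over $P_0$, and extend each walk by one more good step. Then at least $W(N/2)^m$ entries (14) contain a good walk.

Temporarily let the switches be independent random signs. Distinct walks in (14) carry distinct monomials in these signs. The expected modulus of (14) is at least the modulus of any one coefficient, so $\mathbb E\|F_m\|_\diamond\ge(N/2)^m\tau^{m+1}$. Each sign vector $\omega_i$ is a difference of two $\{0,1\}$ vectors, and $F_m$ is linear in each $\omega_i$. Some choice of $\{0,1\}$ switches therefore has
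$$\|F_m\|_\diamond\ge\tau(N\tau/4)^m. \tag{15}$$

*Passing to a real coupling.* The function $\log\|\delta^{-m}F(\delta)\|_\diamond$ is subharmonic on the disc. By the two-constants theorem [20], its value at 0 is at most the average of its maxima on the circle and on the slit, weighted by their harmonic measures. Let $F^*$ be the larger of 1 and the maximum of $\|F\|_\diamond$ on the slit. From (13) and (15),
$$\tau(N\tau\delta_1/4)^m\le(2\sqrt W/\eta)^\varepsilon F^* .$$
Since $N\tau\delta_1/4\ge N^{\alpha-2\varepsilon}$, the number $F^*$ is at least a constant times $N^{m(\alpha-5\varepsilon/2)}$. For large $m$, the second inequality in (13) thus gives a value $\delta\in[\delta_1,\eta/8]$ with $\||Z(\delta)|\|\ge n^{\alpha-3\varepsilon}$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
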